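# Learning Where It Counts: The Minimax Cost of Matching a Monotone Budget Allocation in Multi-Turn LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic budget allocation evaluates a large language model (LLM) by stopping conversations at random, with continuation probabilities that are monotone in a per-turn score. The DAPRO method of Feldman and Romano fits these probabilities on a fully observed pilot, and its coverage guarantee depends on the mean inverse-probability weight of the fitted policy. We determine, up to universal constants, how small any method can make this weight in the worst case.

Let conversations be i.i.d. with at most $H$ turns. Suppose an unknown monotone policy has mean weight at most $\nu\ge1$ and expected cost at most $\bar B\ge1$ per prompt, where $W=\nu\bar B\le H$. With $N_1$ pilot conversations, the minimax expected weight is of order $\nu\max\{1,H/\sqrt{W(N_1+H)}\}$. We also find the minimax squared error for the event rate over all adaptive procedures with total expected budget $B\ge W$. It has four regimes. When $W\ll\min(B,H)$, it reaches the oracle rate $W/B$ only once $B$ is of order $H^3/W$.

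The lower bounds hold even when the score is the exact hazard, and they extend to the coverage error of lower predictive bounds. The matching learner is not computationally efficient. Finally, a monotone policy that meets a fixed budget on the pilot nearly meets it in expectation once $N_1\gg H^2/\bar B$. This threshold is sharp, and it replaces an earlier guideline that was quartic in $H$.

## 1 Introduction

A jailbreak or a completed task may appear only after hundreds of conversational turns, and every turn has a price. An evaluator therefore wants to abandon unpromising conversations early and reweight the ones that remain. Feldman and Romano [1] do so with DAPRO. It observes a pilot in full, fits one monotone score-to-probability map per turn, and applies these maps to the remaining prompts.

Their coverage theorem applies to whatever policy is fitted, and is informative when that policy has a small mean weight. It leaves open whether a policy with a small weight can be found. If a good monotone allocation exists, how much must we spend before we can do as well?

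The horizon enters the answer three times. There are $H$ maps to learn. A missed group of late events receives a weight that grows with $H$. And each conversation that could reveal such a group costs $H$ turns. We show that these three effects multiply, and that nothing else is lost.

### 1.1 Our contribution

All results concern i.i.d. conversations and budgets that hold in expectation. The first three are worst-case statements over the laws for which a good monotone policy exists.

- **Optimal pilot size.** We find the minimax mean weight for every pilot size (Theorem 1). A pilot of at most $H$ conversations gains only a constant factor over a rule that ignores the scores. The oracle weight is reached at order $H^2/W$ conversations.
- **A cubic law for the total budget.** We find the minimax error for the event rate over all adaptive procedures (Theorem 2). The lower bound also applies to the coverage error of lower predictive bounds (Corollary 3).
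- **A matching learner.** Our learner attains the rate of Theorem 1 with no logarithmic factor. It does not know the oracle weight, and it respects the expected budget under every law.
- **Budget control without a holdout.** The pilot constraint alone controls the cost of a monotone policy at a pilot size that is quadratic in $H$, with no assumption on the law (Theorem 4).

### 1.2 Problem setup

We write $H$ for the horizon, which is $t_{\max}$ in [1]. A conversation has a prompt $X$, a length $b\in\{1,\dots,H\}$, and a label $A\in\{0,1\}$ that is revealed at turn $b$. Each turn costs one unit. Before paying for turn $t\le b$, the evaluator sees the history so far, including a real score $S_t$.

Let $T$ be the event time. For event-rate estimation, $b=\min(T,H)$ and $A=\mathbb I\{T\le H\}$. For a lower predictive bound (LPB) with largest candidate $f_{\rm prior}$, we have $b=\min(T,f_{\rm prior}(X))$ and $A=\mathbb I\{T<f_{\rm prior}(X)\}$.

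A *policy* is a sequence of reach probabilities $1=\rho_0\ge\rho_1\ge\dots\ge0$, where $\rho_t$ depends on the history before turn $t$. It continues to turn $t$ with probability $\rho_t/\rho_{t-1}$. Its cost and mean weight are

$$
\mathcal B(\rho)=\mathbb E\sum_{t\le b}\rho_t,\qquad \mathcal V(\rho)=\mathbb E\,[A/\rho_b],
$$

with $0/0=0$. These expectations are over a fresh conversation, so they are random when the policy is learned. A policy is *monotone* if $\rho_t=\prod_{s\le t}M_s(S_s)$ for nondecreasing maps $M_s:\mathbb R\to[0,1]$.

Let $\mathcal P(\nu)$ be the set of laws under which some monotone policy, the *oracle*, has $\mathcal B\le\bar B$ and $\mathcal V\le\nu$. We assume throughout that

$$
H\ge4,\qquad \bar B\ge1,\qquad \nu\ge1,\qquad W:=\nu\bar B\le H. \tag{1}
$$

At $W=H$ the class contains every law, because we may take $\rho_t=\bar B/H$ for all $t\ge1$. A smaller $W$ means that allocation has more to offer.

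We consider two kinds of methods. Neither has side information about which law in the class holds.

- A *learner* maps $N_1$ complete conversations to a policy $\hat\rho$, which need not be monotone.
- A *procedure* receives $N$ prompts and may spend $B=N\bar B$ turns in expectation. It may pause and resume conversations, share information between them, and report any estimate, biased or not.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 Background

The static allocation of [2] fixes each censoring time from the prompt. DAPRO [1] instead minimizes a pilot proxy for the mean weight over monotone policies, subject to a constraint of the form

$$
\frac1{N_1}\sum_{i=1}^{N_1}\sum_{t\le b_i}\rho_{i,t}\le\bar B. \tag{2}
$$

An optional conformal risk control (CRC) step then rescales the policy on held-out data.

The mean weight governs both uses of the acquired data. The coverage gap in Theorem 1 of [1] has leading term $\sqrt{2(\bar\nu-\alpha^2)\log(1/\delta)/N}$, where $\bar\nu$ is an upper bound on $\mathcal V(\hat\rho)$. For the event rate $\mu=\mathbb EA$, the Horvitz–Thompson summand is $A/\rho_b$ on completed conversations and zero otherwise. It has second moment $\mathcal V(\rho)$, and is unbiased when this is finite. The oracle therefore estimates $\mu$ with mean squared error at most $\nu/N=W/B$.

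For DAPRO without CRC, [1, Appendix C.3.4] assumes that the fitted maps approximate an oracle, and obtains a relative budget gap of order $H^2/(\bar B\sqrt{N_1})$. The authors note that this is conservative, and read it as a worst-case guideline that $N_1$ should grow quartically in $H$.

Two earlier lower bounds are closest to ours. Cheng et al. [3, Theorem 1] place events at the last turn and obtain a squared error of order $H/B$ for a fixed benchmark under a hard budget. This is the analogue of our case $W=H$, where there is nothing to learn. Jin et al. [4] show that learning an additively $\epsilon$-optimal threshold rule for posted pricing with $H$ correlated buyers takes $\tilde\Theta(H/\epsilon^2)$ samples. Their construction makes one decision point relevant to each trajectory. Our hard instances use both devices, together with a hidden search problem that a monotone oracle solves cheaply. Appendix A discusses further work.

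## 3 Proposed Method

The method serves to show that our lower bounds are tight. It replaces the monotone policies by a finite family whose relevant members have short descriptions, and then selects from that family.

### 3.1 Phase I: Learning the policy

Define the score-free policies

$$
\rho^{(L)}_t=\min\Big\{1,\frac{\bar B}{2\sqrt{Lt}}\Big\}\,\mathbb I\{t\le L\}. \tag{3}
$$

If $N_1<4H$, we return $\rho^{(H)}$. Otherwise, we carry out the following steps for each scale $v\in\{1,2,4,\dots\}$ with $w:=v\bar B\le H$.

Let $D=2^K$ be the largest power of two not exceeding $\min\{H,\frac12\sqrt{wN_1}\}$. Put $n=\lceil D^2/w\rceil$ and $\varepsilon=w/D$. Since $H\ge4$ and $N_1\ge16$,

$$
D\ge\sqrt w,\qquad D\le n\varepsilon\le2D,\qquad 2n\le N_1. \tag{4}
$$

**Sieves.** Divide the first $D$ turns into blocks $I_0=\{1\}$ and $I_k=\{2^{k-1}+1,\dots,2^k\}$ for $1\le k\le K$.

- A *gate* is an upward-closed subset of $\mathbb R$.
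- A *filter* for block $k$ has one gate $G_t$ for each $t\in I_k$. A conversation passes the filter if $S_t\in G_t$ for all these $t$.
- A *sieve* has, for each $k$, eight batches of $m_k=\lceil2^{(K-k)/2}\rceil$ filters for block $k$.

For a conversation with $b\ge2^k$, let $Y_{k,l}$ be the number of filters it passes in batch $l$. The sieve defines a policy $u$ by

$$
R_{-1}=v,\qquad R_k=R_{k-1}\prod_{l=1}^8\frac{Y_{k,l}+1}{m_k+1},\qquad u_t=\min\{1,R_{k(t)}\},
$$

where $k(t)=\min\{K,\lfloor\log_2t\rfloor\}$.

**A finite family.** Give each of the first $n$ pilot conversations an independent mark $U\sim\mathrm{Unif}[0,1]$. A marked conversation is *live* at block $k$ if $b\ge2^k$ and $U\le R_{k-1}$.

A vector $c=(c_e)$ of nonnegative integers, one per gate, specifies a sieve block by block. For each filter of block $k$, start from the marked conversations that are live under the blocks already built, and visit the turns in order. At the gate $e$ for turn $t$, let $\theta_e$ be the $c_e$-th smallest remaining value of $S_t$, with $\theta_e=-\infty$ if $c_e=0$. Set the gate to $(\theta_e,\infty)$ and remove the conversations that fail it. Discard $c$ if too few conversations ever remain.

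Write $u^c$ for the resulting policy, and put

$$
\ell(c)=\sum_e\log\big((c_e+1)(c_e+2)\big),\qquad\text{so that}\qquad\sum_ce^{-\ell(c)}\le1.
$$

**Selection.** Let $P_n$ denote the average over the next $n$ pilot conversations. Define

$$
g_c=\frac A{u^c_b+\varepsilon}+\frac1{\varepsilon H}\sum_{t\le b}u^c_t,\qquad
J_v=1+\min_c\Big\{P_ng_c+\frac{2\ell(c)}{n\varepsilon}\Big\}.
$$

Finally, choose the scale that minimizes $\varepsilon J_v^2$. With $\hat c$ a minimizer at that scale, return

$$
\hat\rho_t=\kappa\,(u^{\hat c}_t+\varepsilon),\qquad\kappa=\frac{\bar B}{18\,\varepsilon HJ_v}. \tag{5}
$$

Both $\kappa$ and $\kappa\varepsilon$ are at most $1/18$, so this is a policy.

### 3.2 Phase II: Acquisition and estimation

Given a total budget $B$, use $N_1=\lfloor B/(2H)\rfloor$ prompts as the pilot. Run the policy $\hat\rho/2$ on the other prompts and report their Horvitz–Thompson average.

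When $B<\sqrt{H^3/W}$, the minimax rate calls for truncation. In that range we run $\rho^{(L)}$ with $L=\lceil(B^2W)^{1/3}\rceil$ on all prompts. This is the only step that uses $W$.

### 3.3 Theoretical guarantees

The price of learning from $Q$ conversations will be the factor

$$
\Lambda(Q)=\max\Big\{1,\frac H{\sqrt{W(Q+H)}}\Big\}.
$$

All proofs are in Appendix B.

**Theorem 1 (Pilot size).** *Assume (1) and let $N_1\ge0$.*

*(a) Every learner with $\mathbb E\mathcal B(\hat\rho)\le\bar B$ on $\mathcal P(\nu)$ satisfies*

$$
\sup_{P\in\mathcal P(\nu)}\mathbb E\mathcal V(\hat\rho)\ge\frac{\nu\Lambda(N_1)}{208}.
$$

*(b) The learner of Section 3.1 has $\mathbb E\mathcal B(\hat\rho)\le\bar B$ under every law, and $\mathbb E\mathcal V(\hat\rho)\lesssim\nu\Lambda(N_1)$ under every $P\in\mathcal P(\nu)$.*

Part (a) covers DAPRO with any objective, any number of score bins and any budget calibration. One might hope to escape it by continuing to learn during Phase II, or by using an augmented estimator. The next theorem rules this out.

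**Theorem 2 (Total budget).** *Assume (1) and $B\ge W$. Over all procedures that spend at most $B$ turns in expectation on $\mathcal P(\nu)$,*

$$
\inf\ \sup_{P\in\mathcal P(\nu)}\mathbb E(\hat\mu-\mu)^2\ \asymp\ \mathcal R:=\min\Big\{\Big(\frac WB\Big)^{2/3},\ \frac WB\,\Lambda\Big(\frac BH\Big)\Big\}.
$$

*The procedure of Section 3.2 attains this rate and respects the expected budget under every law.*

The rate has four regimes.

| Total budget | Order of $\mathcal R$ | Attained by |
|---|---|---|
| $W\le B\le\sqrt{H^3/W}$ | $(W/B)^{2/3}$ | truncating, without scores |
| $\sqrt{H^3/W}\le B\le H^2$ | $\sqrt{WH}/B$ | the policy $\rho^{(H)}$, without scores |
| $H^2\le B\le H^3/W$ | $\sqrt W\,(H/B)^{3/2}$ | learning maps for about $\sqrt{WB/H}$ turns |
| $B\ge H^3/W$ | $W/B$ | learning maps for about $H$ turns |

In particular, a two-phase design like that of [1] is minimax optimal up to a constant, provided that the pilot grows with the budget.

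The same obstruction limits the deviation from nominal coverage, which is the main empirical criterion in [1].

**Corollary 3 (Coverage error).** *Assume (1), $B\ge W$ and $0<\alpha\le1/2$. There is a nested family of candidate LPBs $\{f_\tau\}$, with miscoverage $a(\tau)=\mathbb P(T<f_\tau(X))$, for which the following holds. For every procedure that selects $\hat\tau$ within expected budget $B$, there is a law in $\mathcal P(\nu)$ under which some candidate has $a(\tau)=\alpha$, and yet*

$$
\mathbb E\big(a(\hat\tau)-\alpha\big)^2\gtrsim\alpha^2\mathcal R.
$$

DAPRO's score is an estimate of the current-turn hazard. These three lower bounds persist, up to constants, when that estimate is exact (Appendix B.3).

Our last result concerns omitting CRC.

**Theorem 4 (Budget control without CRC).** *Fix $\bar B\ge1$ and $N_1\ge1$.*

*(a) Under every law, any pilot-dependent monotone policy $\hat\rho$ that satisfies (2) has*

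$$
\mathbb E\mathcal B(\hat\rho)\le(\sqrt x+\sqrt y)^2,\qquad x=\bar B+\frac H{N_1},\qquad y=\pi H\sqrt{\frac{2\bar B}{3N_1}}.
$$

*(b) If $\bar B\le N_1\le H^2/\bar B$, there are a law and a pilot-dependent monotone policy satisfying (2) for which $\mathbb E\mathcal B(\hat\rho)\ge\frac3{32}H\sqrt{\bar B/N_1}$.*

Thus (2) guarantees an expected cost of at most $(1+o(1))\bar B$ when $N_1\gg H^2/\bar B$. When $\bar B\le N_1\ll H^2/\bar B$, it permits overspending by an unbounded factor. Part (b) concerns what the constraint can guarantee, and is not a claim about a particular optimizer.

## 4 Hard instances

Fix integers $d,m\ge1$ and $4\le L\le H$, and a hidden vector $\omega\in\{0,\dots,m\}^d$. Under the law $P_\omega$, the prompt $(j,i)$ is uniform on $\{1,\dots,d\}\times\{1,\dots,m\}$. It is *hot* if $i=\omega_j$, so each group $j$ contains at most one hot prompt.

The response at turn $L-2$ says whether the prompt is hot, and earlier responses are blank. A hot conversation has its event at turn $L-1$. The others never have an event. For LPBs we take $f_{\rm prior}=H$, so both definitions of $(b,A)$ agree.

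For $t\le L-2$ the score is 1, with two exceptions for each group $j$ with $2j\le L-2$:

$$
S_{2j-1}=\frac i{m+1},\qquad S_{2j}=1-\frac i{m+1}.
$$

At turn $L-1$ the score is $\mathbb I\{\text{hot}\}$, and afterwards it is 0. As a function of the history, the score does not depend on $\omega$.

The two exceptional turns rank a group in opposite orders, so two thresholds can isolate its hot prompt. The oracle therefore drops every other conversation within $2d$ turns. A method that does not know $\omega$ pays $L-2$ turns for each guess.

## 5 Discussion and impact statement

We have determined the worst-case cost of matching a good monotone allocation, both in pilot conversations and in total turns. The main LPB experiments of [1] use $H=200$ and at most 50 fitting conversations. They lie in the range $N_1\le H$, where a pilot cannot improve the minimax rate. This is consistent with the reported gains, since real scores may be far more benign than those of Section 4, and our constants are not optimized. It does show that a better guarantee in this range needs assumptions beyond monotonicity and an accurate hazard.

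Our learner searches an exponentially large family, and we do not know whether an efficient method attains the same rate. We also treat the score as given. Training data that identified the hot prompts would avoid the lower bound, by paying for the search in advance.

For safety evaluation, the hard instances describe a concrete risk. Rare, late failures can be cheap to track once they are located, and still be expensive to locate.

## Appendix A: Additional related work

The calibration step in [1, 2] comes from conformalized survival analysis [5, 6], and [7] develops an online version. Random truncation with inverse-probability weights is classical in simulation, where [8, 9] optimize truncation laws that depend only on time. Prangle [10] tunes state-dependent stopping probabilities on a pilot. Cost-optimal annotation policies for a known law are derived in [11], and the minimax regret of pilot-based two-arm designs is studied in [12].

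Our upper bound adapts three standard ideas: Maurey's sampling argument [13], sample compression [14], and penalization by code length [15]. The dyadic sieve, and the use of the budget itself to shorten its description, are what remove the logarithmic factors here. Theorem 4 combines the tolerance regions of [16, 17] with the classical bound on the generating function of integer partitions.

## Appendix B: Theory

### B.1 Properties of the hard instances

We first choose the parameters of Section 4. Given $Q\ge0$ and an integer $L$ with $\max(4,W)\le L\le H$, set

$$
D_0=\min\{L,\sqrt{W(Q+L)}\},\qquad m=\lceil12D_0/W\rceil,\qquad d=\lfloor4Q/m\rfloor+1.
$$

Since $D_0\ge W$,

$$
12\le m\le13D_0/W,\qquad 4Q\le dm\le4Q+m. \tag{6}
$$

**Lemma 1 (The oracle).** *Under every $P_\omega$, some monotone policy has $\mathcal B\le\bar B/2$ and $\mathcal V\le\nu/2$.*

*Proof.* Continue exactly when the score is at least a threshold. For each group $j$ with $2j\le L-2$, use $\omega_j/(m+1)$ at turn $2j-1$ and $1-\omega_j/(m+1)$ at turn $2j$. Use the threshold 1 at all other turns.

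Every hot conversation is completed. Any other conversation in group $j$ costs at most $\min(2j-1,L-2)$, including when $\omega_j=0$. Hot prompts have probability at most $1/m$, so the expected cost is at most $C_0=\min\{L,\,2d+L/m\}$.

If $D_0=L$, then $C_0/m\le W/12$. Otherwise,

$$
\frac{C_0}m\le\frac{8Q+L}{m^2}+\frac2m\le\frac W{18}+\frac16\le\frac W4.
$$

Now multiply the first map by $\kappa_0=\min\{1,\bar B/(2C_0)\}$. The cost is at most $\bar B/2$, and $\mathcal V\le\max\{1,2C_0/\bar B\}/m\le\nu/2$. ∎

Draw the $\omega_j$ independently, with mass $1/2$ at zero and mass $1/(2m)$ at each other value. A method *probes* a prompt when it acquires turn $L-2$ of a conversation with that prompt.

**Lemma 2 (The search).** *Suppose a method makes at most $Q$ probes in expectation. With expectations also taken over $\omega$:*

*(a) Any estimate it reports has $\mathbb E(\hat\mu-\mu)^2\ge1/(8dm^2)$.*

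*(b) Any policy it reports with $\mathbb E\mathcal B(\hat\rho)\le\bar B$ has $\mathbb E\mathcal V(\hat\rho)\ge L/(16m\bar B)$.*

*Proof.* Condition on the sampled prompts and the method's own randomness, which are independent of $\omega$. The transcript is then determined by the answers to the probes, and each answer constrains one coordinate of $\omega$. Given the transcript, the $\omega_j$ therefore remain independent, each following its prior conditioned on the answers.

Call a prompt *open* if it has not been probed and no hot prompt has been found in its group. If group $j$ has $o_j\ge1$ open prompts, each is hot with conditional probability

$$
\frac1{m+o_j}\in\Big[\frac1{2m},\frac1m\Big].
$$

Probing an open prompt closes it and, with probability at most $1/m$, closes fewer than $m$ others. Other probes close nothing. Each probe thus closes at most two prompts in conditional expectation. The final open set $O$ satisfies

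$$
\mathbb E|O|\ge dm-2Q\ge dm/2.
$$

(a) We have $\mu=\sum_j\mathbb I\{\omega_j\ne0\}/(dm)$. The $j$-th indicator has posterior variance $mo_j/(m+o_j)^2\ge o_j/(4m)$. The risk is at least the expected posterior variance of $\mu$, which is at least

$$
\frac{\mathbb E|O|}{4m(dm)^2}\ge\frac1{8dm^2}.
$$

(b) Let $r_x$ be the probability that $\hat\rho$ reaches turn $L-2$ on prompt $x$. Earlier responses are blank, so $r_x$ is a function of the transcript. Since $L-2\ge L/2$ and reach probabilities are nonincreasing,

$$
\bar B\ge\frac L{2dm}\,\mathbb E\sum_{x\in O}r_x,\qquad
\mathbb E\mathcal V(\hat\rho)\ge\frac1{2dm^2}\,\mathbb E\sum_{x\in O}\frac1{r_x}.
$$

If the last expectation is infinite, we are done. Otherwise, Cauchy–Schwarz gives

$$
\bar B\,\mathbb E\mathcal V(\hat\rho)\ge\frac{L\,(\mathbb E|O|)^2}{4d^2m^3}\ge\frac L{16m}.\qquad∎
$$

### B.2 Proofs of the lower bounds

By Lemma 1, every $P_\omega$ belongs to $\mathcal P(\nu)$. The budget constraint therefore holds on average over $\omega$, and the worst-case risk is at least the average risk.

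*Proof of Theorem 1(a).* Take $L=H$ and $Q=N_1$, so that $H/D_0=\Lambda(N_1)$. Lemma 2(b) and (6) give

$$
\mathbb E\mathcal V(\hat\rho)\ge\frac{HW}{208D_0\bar B}=\frac{\nu\Lambda(N_1)}{208}.\qquad∎
$$

*Proof of the lower bound in Theorem 2.* Each probe costs at least $L/2$ turns, so we take $Q=2B/L$.

**Case 1: $B\le\sqrt{H^3/W}$.** Put $L_0=(B^2W)^{1/3}$, which lies in $[W,H]$, and let $L=\max\{4,\lceil L_0\rceil\}$. Then $L\le\min\{H,4L_0\}$. Since $B\le\sqrt{L^3/W}$, we have $Q\le2\sqrt{L/W}\le2L$. By (6), $m\le13\sqrt{3L/W}$ and

$$
dm^2\le m(4Q+m)\lesssim L/W.
$$

Lemma 2(a) gives a risk $\gtrsim W/L_0=(W/B)^{2/3}$.

**Case 2: $B>\sqrt{H^3/W}$.** Take $L=H$, so that $Q\ge2\sqrt{H/W}\ge2$. By (6), $m\le13(\sqrt{Q/W}+\sqrt{H/W})\le20Q$, and hence $dm^2\le24Qm$. Lemma 2(a) gives a risk

$$
\gtrsim\frac1{Qm}\gtrsim\frac HB\cdot\frac W{D_0}=\frac WB\Lambda(2B/H)\gtrsim\frac WB\Lambda(B/H).\qquad∎
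$$

*Proof of Corollary 3.* Use the parameters of the preceding proof. With probability $\alpha$, draw a conversation from $P_\omega$. Otherwise, draw a prompt $z\sim\mathrm{Unif}[0,1]$ with $T=1$ and $S_1=2$. For $\tau\in[0,1]$, let $f_\tau=H$ on prompts of the first kind, and let $f_\tau(z)=1+\mathbb I\{z\le\tau\}$. Take $f_{\rm prior}=f_1$.

Modify the oracle by setting $M_1(s)=1$ for $s\ge2$. Its cost is at most $\alpha\bar B+1-\alpha\le\bar B$, and its mean weight is at most $\alpha\nu+1-\alpha\le\nu$. The mixture is therefore in $\mathcal P(\nu)$.

With $\mu$ the event rate of $P_\omega$, we have $a(\tau)=\alpha\mu+(1-\alpha)\tau$. This equals $\alpha$ at some $\tau\in[0,1]$. The estimate $\hat\mu=1-(1-\alpha)\hat\tau/\alpha$ satisfies

$$
a(\hat\tau)-\alpha=\alpha(\mu-\hat\mu).
$$

The added conversations are independent of $\omega$ and may be counted as the method's own randomness. Lemma 2(a) and the two cases above complete the proof. ∎

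### B.3 Exact hazard scores

Multiply the scores of $P_\omega$ at turns $t\le L-2$ by a small $\eta>0$. At each such turn, let the event occur independently with probability equal to the new score. Every score is now the true conditional probability of an event at the current turn.

In the oracle, rescale the corresponding thresholds. Replace each zero continuation probability by $\gamma>0$, and then multiply the first map by $\kappa_0$ as before. This monotone policy has

$$
\mathcal B\le\bar B/2+\gamma H,\qquad\mathcal V\le\nu/2+\frac{\eta H}{\kappa_0\gamma^H}.
$$

Taking first $\gamma$ and then $\eta$ small keeps all the laws in $\mathcal P(\nu)$.

The early events are independent of $\omega$, so the posterior calculation in Lemma 2 is unchanged. They move $\mu$ by at most $\eta H$. They also multiply the two lower bounds used in Lemma 2(b) by factors of at least $1-\eta H$. For small $\eta$, both conclusions of that lemma hold up to a factor of two. In Corollary 3, give the added prompts their true hazard $S_1=1$, which is still strictly the largest first score.

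### B.4 Guarantees of the learner

**Lemma 3 (Score-free policies).** *Under every law, $\mathcal B(\rho^{(L)})\le\bar B$. Under every $P\in\mathcal P(\nu)$,*

$$
\mathbb E\frac{A\,\mathbb I\{b\le L\}}{\rho_b^{(L)}}\le1+\frac{2\sqrt{LW}}{\bar B},\qquad\mathbb E[A\,\mathbb I\{b>L\}]\le\sqrt{W/L}.
$$

*Proof.* The cost bound follows from $\sum_{t\le L}t^{-1/2}\le2\sqrt L$. For the oracle $\rho$, Cauchy–Schwarz and $b\rho_b\le\sum_{t\le b}\rho_t$ give

$$
\mathbb E[A\sqrt b]\le\sqrt{\mathcal V(\rho)\,\mathbb E[b\rho_b]}\le\sqrt W.
$$

The two claims follow from (3) and Markov's inequality, respectively. ∎

For the next two lemmas, let $N_1\ge4H$ and $P\in\mathcal P(\nu)$, and fix the scale with $v\le\nu<2v$. For a given sieve, let $p_k$ be the probability that a fresh marked conversation is live at block $k$.

**Lemma 4 (Approximation by a sieve).** *There is a deterministic sieve with*

$$
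\mathcal V(u)\lesssim1,\qquad\mathcal B(u)\lesssim\varepsilon H,\qquad p_k\lesssim4^{K-k}\varepsilon\quad(0\le k\le K).
$$

*Proof.* Let $\rho$ be the oracle, with maps $M_t$. Draw each gate for turn $t$ independently as $\{s:M_t(s)^{1/8}\ge\xi\}$, where $\xi\sim\mathrm{Unif}[0,1]$. For a fixed conversation, put $r_k=\prod_{t\in I_k}M_t(S_t)$. The $Y_{k,l}$ are then independent $\mathrm{Bin}(m_k,r_k^{1/8})$ variables.

**Step 1: The weight.** For $Y\sim\mathrm{Bin}(m,p)$ with $p>0$,

$$
\mathbb E\frac{m+1}{Y+1}=\frac{1-(1-p)^{m+1}}p\le\frac1p.
$$

Averaging over the sieve gives $\mathbb E[1/R_k]\le1/(v\rho_{2^k})$. Since $2^{k(b)}\le b$, it follows that $\mathbb E[1/u_b]\le1+1/(v\rho_b)$. Therefore $\mathbb E\mathcal V(u)\le1+\nu/v\le3$.

**Step 2: The reach.** With $j=K-k$,

$$
\mathbb E\prod_{l=1}^8\frac{Y_{k,l}+1}{m_k+1}\le\big(r_k^{1/8}+2^{-j/2}\big)^8\le(1+2^{-j/4})^8\max\{r_k,4^{-j}\}.
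$$

The product $\prod_{j\ge0}(1+2^{-j/4})^8$ is finite. Splitting according to the first block with $r_i<4^{i-K}$, if there is one, gives

$$
\mathbb E R_k\lesssim v\prod_{i\le k}\max\{r_i,4^{i-K}\}\le v\Big(\rho_{2^k}+\sum_{i\le k}4^{i-K}\rho_{\lfloor2^{i-1}\rfloor}\Big).
$$

Let $a_t=\mathbb E[\rho_t\mathbb I\{b\ge t\}]$. This sequence is nonincreasing, with $a_0=1$ and $\sum_{t\ge1}a_t\le\bar B$. Hence

$$
a_{\lfloor2^{i-1}\rfloor}\le2^{1-i}\bar B,\qquad\sum_k2^ka_{2^k}\le2\bar B.
$$

Averaging over the conversation as well,

$$
\mathbb E[R_k\mathbb I\{b\ge2^k\}]\lesssim v\,(a_{2^k}+\bar B/D)\le2w\,2^{-k}. \tag{7}
$$

**Step 3: Conclusion.** The value $R_k$ is used for at most $2^k$ turns when $k<K$, and for at most $H$ turns when $k=K$. By (7),

$$
\mathbb E\mathcal B(u)\lesssim v\sum_{k<K}2^k(a_{2^k}+\bar B/D)+Hw/D\lesssim\varepsilon H.
$$

Also, $p_0\le1\le w$, and (7) at $k-1$ bounds $\mathbb Ep_k$ for $k\ge1$. Thus $\mathbb Ep_k\lesssim w2^{-k}=2^{K-k}\varepsilon$ for all $k$. The nonnegative quantity

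$$
\mathcal V(u)+\frac{\mathcal B(u)}{\varepsilon H}+\sum_k\frac{4^{k-K}p_k}\varepsilon
$$

therefore has a universally bounded mean. Choose a sieve at which it is no larger than that mean. ∎

We say that $Z\ge0$ has an *exponential tail* if $\mathbb P(Z>z)\le e^{-z}$ for all $z>0$. This implies $\mathbb EZ\le1$ and $\|Z\|_4\le3$, where $\|\cdot\|_4$ is the $L^4$ norm.

**Lemma 5 (Compression).** *The finite family contains a vector $c^*$, determined by $P$ and the first $n$ marked conversations, such that*

$$
\mathcal V(u^{c^*})\lesssim1,\qquad\|\mathcal B(u^{c^*})\|_4\lesssim\varepsilon H,\qquad\|\ell(c^*)\|_4\lesssim D.
$$

*Proof.* Fix the sieve of Lemma 4. We will use the bound

$$
\sum_{k=0}^K8m_k|I_k|(K-k+1)\le16D\sum_{j\ge0}2^{-j/2}(j+1)\lesssim D. \tag{8}
$$

In particular, a sieve has $O(D)$ gates.

**Step 1: Rounding the gates.** A gate $e$ in block $k$ *catches* a marked conversation if the conversation is live at block $k$ and $e$ is the first gate of its filter that the conversation fails. Catching always refers to the sieve of Lemma 4.

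Let $c_e^*$ be the number of the $n$ marked conversations caught by $e$. Let $\theta_e$ be their largest score at that turn, or $-\infty$ if there are none. Replace each gate by $(\theta_e,\infty)$. This enlarges the gate, so the rounded policy $u'$ satisfies $u'\ge u$ and $\mathcal V(u')\le\mathcal V(u)$.

Call a marked conversation *exceptional* if some gate $e$ catches it with a score above $\theta_e$. For any other conversation, induction on $k$ gives two facts:

- It is live at block $k$ under one sieve exactly when it is live under the other.
- If it is live, then in each filter of that block it either passes under both sieves or first fails at the same gate. Hence $R_k$ is the same under both.

Indeed, gates that it passed are only enlarged, and a gate that caught it still rejects it. Since $R_k\le R_{k-1}$, the indicators $\mathbb I\{U\le R_k\}$ agree under the two sieves whenever $2^k\le b$.

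None of the $n$ marked conversations is exceptional. Among those remaining at a gate $e$, the ones outside the original upward-closed gate are exactly the $c_e^*$ with the lowest scores. The construction of Section 3.1, applied to $c^*$, therefore recovers each $\theta_e$ in turn. Thus $u'=u^{c^*}$.

**Step 2: The additional cost.** Let $q_e$ be the conditional probability that $e$ catches a fresh marked conversation with a score above $\theta_e$. Since $\mathcal B(u)=\mathbb E\sum_{t\le b}\mathbb I\{U\le R_{k(t)}\}$, Step 1 gives

$$
\mathcal B(u')\le\mathcal B(u)+H\sum_eq_e.
$$

Let $t$ be the turn of $e$, and put $F(\theta)=\mathbb P(\text{caught by }e,\ S_t>\theta)$, so that $q_e=F(\theta_e)$. For $0<s<F(-\infty)$, let $\theta^s=\inf\{\theta:F(\theta)\le s\}$. If $q_e>s$, then $\theta_e<\theta^s$. All $n$ conversations must then miss the event $\{\text{caught by }e,\ S_t\ge\theta^s\}$, which has probability at least $s$.

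Hence $\mathbb P(q_e>s)\le e^{-ns}$, and $nq_e$ has an exponential tail. Minkowski's inequality, (8) and (4) give $\|\sum_eq_e\|_4\lesssim D/n\le\varepsilon$.

**Step 3: The code length.** By Markov's inequality,

$$
\log(c^*_e+2)\le\log(\mathbb Ec^*_e+2)+Z_e,
$$

where $Z_e$ has an exponential tail. Within one filter of block $k$, a conversation is caught at most once, so $\sum_e\mathbb Ec_e^*\le np_k$. By Lemma 4 and (4), $np_k/|I_k|\lesssim8^{K-k}$. Concavity of the logarithm gives

$$
\sum_{e\text{ in the filter}}\log(\mathbb Ec_e^*+2)\le|I_k|\log\Big(2+\frac{np_k}{|I_k|}\Big)\lesssim|I_k|(K-k+1).
$$

Since $\ell(c^*)\le2\sum_e\log(c_e^*+2)$, Minkowski's inequality and (8) give $\|\ell(c^*)\|_4\lesssim D$. ∎

*Proof of Theorem 1(b).* If $N_1<4H$, Lemma 3 gives the budget bound and

$$
\mathcal V(\rho^{(H)})\le3\nu\sqrt{H/W}\lesssim\nu\Lambda(N_1).
$$

Assume from now on that $N_1\ge4H$.

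**Step 1: A uniform deviation bound under any law.** Fix a scale and condition on its first $n$ marked conversations. Write $Pg_c$ for the population mean, and put $\beta=2/(n\varepsilon)$. By (4), $\beta\le2/D\le2/\sqrt v$.

A variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^Y\le e^{2\mathbb EY}$. Applying the first inequality to $Y=\varepsilon g_c/2$ gives

$$
\mathbb E\sum_c\exp\Big(\frac{Pg_c/2-P_ng_c}\beta-\ell(c)\Big)\le1.
$$

So there is a variable $Z_v$ with an exponential tail such that

$$
Pg_c\le2\big(P_ng_c+\beta\ell(c)\big)+2\beta Z_v\qquad\text{for all }c.
$$

Put $Z=\sum_vZ_v/\sqrt v$. Then $\mathbb EZ\le4$ and $\|Z\|_2\lesssim1$, with no need for independence across scales. At every scale, the minimizer satisfies

$$
1+Pg_{\hat c}\le J_v(2+4Z). \tag{9}
$$

**Step 2: Budget validity.** By (5) and (9) at the selected scale,

$$
\mathcal B(\hat\rho)\le\kappa\varepsilon H(1+Pg_{\hat c})\le\bar B\,\frac{2+4Z}{18}.
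$$

Taking expectations gives $\mathbb E\mathcal B(\hat\rho)\le\bar B$.

**Step 3: The mean weight.** Let $P\in\mathcal P(\nu)$. At the selected scale, (5) and (9) give

$$
\mathcal V(\hat\rho)\le\frac{Pg_{\hat c}}\kappa\le\frac{18H}{\bar B}\,\varepsilon J_v^2\,(2+4Z).
$$

The selected scale minimizes $\varepsilon J_v^2$. We may therefore bound the right-hand side by its value at the scale with $v\le\nu<2v$.

At that scale, $c^*$ is independent of the $n$ conversations that define $P_n$. The second exponential inequality in Step 1 gives $P_ng_{c^*}\le2Pg_{c^*}+\beta Z'$, where $Z'$ has an exponential tail. Hence

$$
J_v\le1+2\mathcal V(u^{c^*})+\frac{2\mathcal B(u^{c^*})}{\varepsilon H}+\frac2D\big(\ell(c^*)+Z'\big).
$$

Lemma 5 gives $\|J_v\|_4\lesssim1$. By Cauchy–Schwarz,

$$
\mathbb E\mathcal V(\hat\rho)\lesssim\frac{H\varepsilon}{\bar B}=\frac{vH}D\lesssim\nu\Lambda(N_1),
$$

where the last step uses $w>W/2$ and $N_1\ge H$. ∎

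*Proof of the upper bound in Theorem 2.* The pilot uses at most $B/2$ turns and $N/2$ prompts. Under every law, running $\hat\rho/2$ on the remaining prompts costs at most $B/2$ in expectation. Given the pilot, the Horvitz–Thompson average is unbiased, so

$$
\mathbb E(\hat\mu-\mu)^2\le\frac{4\,\mathbb E\mathcal V(\hat\rho)}N\lesssim\frac WB\Lambda(B/H).
$$

When $B\ge\sqrt{H^3/W}$, the last expression is at most $\sqrt{WH}/B\le(W/B)^{2/3}$, and so equals $\mathcal R$.

When $B<\sqrt{H^3/W}$, we have $\mathcal R\asymp(W/B)^{2/3}$. Lemma 3 bounds the cost, variance and bias of the truncated procedure. With $L=\lceil(B^2W)^{1/3}\rceil$,

$$
\mathbb E(\hat\mu-\mu)^2\le\frac1N+\frac{2\sqrt{LW}}B+\frac WL\lesssim\Big(\frac WB\Big)^{2/3},
$$

since $1/N\le W/B\le1$. ∎

### B.5 Budget control without CRC

In this subsection, $n=N_1$. We use the following classical result.

**Statistically equivalent blocks [16, 17].** *Take $n$ i.i.d. points and real functions $h_1,\dots,h_H$, each with a continuous distribution. Fix integers $n=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_H\ge0$. At step $t$, discard the $\lambda_{t-1}-\lambda_t$ remaining points with the smallest $h_t$. Let $\theta_t$ be the largest value discarded, or $-\infty$ if there is none. Then the population probability $\Pi_t(\lambda)$ of the region $\{h_s>\theta_s\text{ for all }s\le t\}$ has law $\mathrm{Beta}(\lambda_t+1,n-\lambda_t)$, and equals 1 when $\lambda_t=n$.*

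*Proof of Theorem 4(a).*

**Step 1: Threshold rules and partitions.** Set $S_t=-\infty$ for $t>b$. Let $h_t$ be the randomized probability integral transform of $S_t$. It is uniform and preserves strict order almost surely.

Consider a policy that continues exactly when $S_t$ lies in a gate $G_t$. Let $\lambda_t$ be the number of pilot conversations on which it acquires turn $t$. Then $\lambda=(\lambda_1,\dots,\lambda_H)$ is an integer partition of its total pilot cost $|\lambda|=\sum_{t\ge1}\lambda_t$.

At each turn, the policy discards the lowest-scoring remaining pilot conversations. Any fresh conversation that it keeps has a higher score than all of them. Its true cost is therefore at most $\sum_t\Pi_t(\lambda)$. Almost surely, this holds for all choices of gates at once.

**Step 2: Summing over partitions.** The moments of $n\Pi_t(\lambda)$ are at most those of a $\mathrm{Gamma}(\lambda_t+1,1)$ variable. For $0<a<1$, Hölder's inequality therefore gives

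$$
\mathbb E\exp\Big(\frac{an}H\sum_t\Pi_t(\lambda)\Big)\le(1-a)^{-(|\lambda|/H+1)}.
$$

For $\zeta>0$, define

$$
\Phi=\max_\lambda\Big\{\frac{an}H\sum_t\Pi_t(\lambda)-\Big(\frac{|\lambda|}H+1\Big)\log\frac1{1-a}-\zeta|\lambda|\Big\}.
$$

By Jensen's inequality, Euler's generating function for partitions, and comparison with an integral,

$$
\mathbb E\Phi\le\log\sum_\lambda e^{-\zeta|\lambda|}\le-\sum_{k\ge1}\log(1-e^{-\zeta k})\le\frac{\pi^2}{6\zeta}.
$$

**Step 3: Monotone policies.** A monotone policy is a mixture of the rules in Step 1, obtained by taking $G_t=\{s:M_t(s)\ge\xi_t\}$ with independent uniform $\xi_t$. Both the true cost and the pilot cost are linear under mixing. Using (2),

$$
\frac{an}H\mathcal B(\hat\rho)\le\Phi+\Big(\frac{n\bar B}H+1\Big)\log\frac1{1-a}+\zeta n\bar B.
$$

Take expectations, set $\zeta=\pi/\sqrt{6n\bar B}$, and use $\log\frac1{1-a}\le\frac a{1-a}$. This gives

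$$
\mathbb E\mathcal B(\hat\rho)\le\frac x{1-a}+\frac ya.
$$

The minimum over $a$ is $(\sqrt x+\sqrt y)^2$. ∎

*Proof of Theorem 4(b).* Let $d=\lceil\sqrt{n\bar B}/2\rceil$, so that $d\le\sqrt{n\bar B}\le\min(n,H)$. All conversations have length $H$. Each type $j\in\{1,\dots,d\}$ has probability $1/(2n)$, and type 0 has the remaining probability. All scores equal 1, except that $S_j=0$ for type $j\ge1$ and $S_1=-1$ for type 0.

Consider the monotone policy that always stops type 0 before turn 1, and stops type $j\ge1$ before turn $j$ exactly when that type appears in the pilot. Its expected total pilot cost is

$$
\sum_{j=1}^d\frac{j-1}2=\frac{d(d-1)}4\le\frac{n\bar B}8.
$$

It therefore satisfies (2) with probability at least $7/8$. When it does not, use the policy that stops every conversation immediately.

Each type $j\ge1$ is absent from the pilot with probability at least $1/2$. With probability at least $3/8$, the deployed policy therefore runs that type for all $H$ turns. Summing over the types,

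$$
\mathbb E\mathcal B(\hat\rho)\ge\frac38\cdot\frac{dH}{2n}\ge\frac3{32}H\sqrt{\frac{\bar B}n}.\qquad∎
$$
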